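# Stable worst-case instances for relaxation approaches to UBQPs based on spectral rank penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a rank penalty can take the place of random rounding in the semidefinite (SDP) relaxation of unconstrained binary quadratic programs (UBQPs). For infinitely many $n$ we construct an unweighted max-cut instance and a convex maximization instance of rank two, each with $n$ variables. Each has a binary vector $\sigma$ whose value is at most $\frac12+O((\log n)^{-1/3})$, respectively $O((\log n)^{-1/3})$, times the optimum. For the trace-minus-spectral-norm penalty, a continuous path of strict local minimizers leads from the unique SDP solution to $\sigma\sigma^{\mathbb T}$. The same instances defeat every concave spectral penalty that is twice continuously differentiable where the largest eigenvalue dominates. This class includes the Frobenius penalty and the regularized log-det, Schatten and entropy penalties. When started near the SDP solution, the factorized and the SDP-based majorization-minimization (MM) methods without extrapolation can only return $\pm\sigma$. This holds for every bounded nondecreasing penalty schedule, and it persists under sufficiently small errors in the data and in every step.

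**Keywords:** UBQP · rank penalty · Burer–Monteiro factorization · approximation ratio

**Mathematics Subject Classification:** 90C27 · 90C22 · 90C26

## 1 Introduction

We consider the unconstrained binary quadratic program
$$\min_{s\in\{-1,1\}^n}s^{\mathbb T}Cs\tag{1}$$
with a symmetric matrix $C$. In a *convex instance*, $C\preceq0$ and the value of $s$ is $-s^{\mathbb T}Cs$. In a *max-cut instance*, $C$ is a positive multiple of an adjacency matrix and the value of $s$ is the size of its cut. Solving the SDP over $\Omega:=\{X\succeq0\mid{\rm diag}(X)=e\}$ and rounding with a random hyperplane gives the ratio $2/\pi$ for the first class [14] and $0.878$ for the second [6].

A popular alternative is to enforce the rank-one constraint gradually. For increasing $\rho$, one seeks local solutions of
$$\min_{X\in\Omega}\ F_\rho(X):=\langle C,X\rangle+\rho P(X),\tag{2}$$
or of its Burer–Monteiro factorization [3]
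$$\min_{V\in\mathbb R^{m\times n}}\Big\{\widetilde F_\rho(V):=\tfrac12F_\rho(V^{\mathbb T}V)\ \ {\rm s.t.}\ \ \|V_i\|=1,\ i=1,\dots,n\Big\}.\tag{3}$$
The penalty $P$ is usually a concave function of the eigenvalues. Examples are the difference-of-convex (DC) penalty ${\rm tr}X-\|X\|$ [2,5,8], the Frobenius penalty [12], the log-det function [4] and entropies [11].

Qian and Pan [17] developed this approach for the DC penalty in order to dispense with rounding. On benchmark instances with 800 to 20000 variables, their outputs are within 2.87% of the best known values. They bound the final objective value in terms of the iterates and the penalty parameters, and point out that the SDP solution is a valid starting point for this bound. The bound is a posteriori, so it leaves open whether the approach has a guarantee comparable to that of rounding.

Bad local minimizers alone do not settle this question. For large $\rho$ every binary point is a local minimizer [17], and what matters is which one the continuation selects. The closest results we know concern (3) with $\rho=0$. Second-order stationary points nearly attain the SDP value [13], but spurious ones exist even for large $m$ [15,18]. In those negative examples the solver fails to reach the SDP solution. Here it starts from that solution, and the loss is caused by the penalty.

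We answer the question in the negative, in three steps.

- For the DC penalty, the SDP solution of our instances is joined to a binary point $\sigma\sigma^{\mathbb T}$ by a continuous path of strict local minimizers of (2). Every solver that descends continuously to a local minimizer follows this path if $\rho$ grows slowly enough (Theorem 1 and Corollary 1).
- For every penalty in Definition 1, the two standard MM methods started near the SDP solution keep the sign pattern $\pm\sigma$ in the leading eigenvector. This holds for every width $m$ and every bounded nondecreasing schedule, and small errors are allowed at every step (Theorem 2).
- The value of $\sigma$ is an $O((\log n)^{-1/3})$ fraction of the optimum on convex instances of rank two. On simple unweighted graphs, the fraction is at most $\frac12+O((\log n)^{-1/3})$, asymptotically the guarantee of a random cut (Theorem 3).

The instances have a mirror symmetry which confines exact iterations to a set whose only rank-one point is $\sigma\sigma^{\mathbb T}$. Symmetry alone proves little, since a tiny perturbation might break it. The main work is to make this set stable. The penalty treats all columns of $V$ alike, while we spread their weights in the objective over $K$ geometric levels. At any $\rho$, the light columns are already almost binary and the heavy ones hardly feel the penalty. The curvature that could break the symmetry is therefore $O(1/K)$, and the objective overcomes it.

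We use three classical ideas: symmetric criticality [16], transverse stability of invariant manifolds [1], and the hidden convexity of sign-structured quadratic programs [10].

## 2 Notation and preliminaries

We write $e$ for the vector of ones, $e_1$ for the first coordinate vector, $\circ$ for the entrywise product and $|v|$ for the entrywise absolute value. Matrix distances are taken in the Frobenius norm.

Let $\mathcal S$ be the Riemannian manifold of $n\times n$ matrices with unit columns. A *factor* of $X\in\Omega$ is a $V\in\mathcal S$ with $V^{\mathbb T}V=X$; factors with $m<n$ rows are padded with zeros. The factors of $X$ are the matrices $OX^{1/2}$ with $O$ orthogonal. Hence, if $X^k\to X$, every factor of $X$ is a limit of factors of $X^k$.

Put $\Sigma:=\{X\succeq0\mid{\rm tr}X=n\}$ and $\Sigma_+:=\{X\in\Sigma\mid\lambda_1(X)\ge2n/3\}$.

**Definition 1.** A function $P$ is an *admissible penalty* if it is invariant under orthogonal conjugation, concave on $\Sigma$, and $C^2$ on a neighborhood of $\Sigma_+$ in the symmetric matrices. We write $H:=-\nabla P$. After subtracting a multiple of ${\rm tr}X-n$ from $P$, we assume that $H\succeq0$ on $\Sigma_+$.

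The DC penalty $n-\lambda_1(X)$ is admissible, and its $H(X)$ is the projector onto the leading eigenvector. Also admissible are $-\|X\|_F$ and $-\|X\|_F^2$, and, for any $\gamma>0$, the functions $\log\det(X+\gamma I)$, ${\rm tr}(X+\gamma I)^{q}$ with $0<q<1$, and the entropy of $X+\gamma I$.

**Lemma 1.** *Let $P$ be admissible and $X\in\Sigma_+$. Then $H(X)=g(X)$ for a nondecreasing function $g$ on the spectrum of $X$, which may depend on $X$. Moreover, $\nabla^2P(X)[D,D]\le0$ whenever ${\rm tr}D=0$.*

*Proof.* By invariance, $H(X)$ commutes with every orthogonal matrix that commutes with $X$. So it is scalar on each eigenspace of $X$. Concavity gives $\langle H(X),X-OXO^{\mathbb T}\rangle\ge0$, and taking for $O$ the exchange of two eigenvectors shows that $g$ is nondecreasing. The last claim holds at the positive definite points of $\Sigma$ near $X$, and then at $X$ by continuity. ∎

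We now describe the instances. Fix $\varepsilon\in\{2^{-2},2^{-3},\dots\}$ and an integer $t\ge1$, and put
$$K:=8\varepsilon^{-3},\qquad n_j:=2^{j+2}t\quad(1\le j\le K),\qquad n_0:=2Kn_K,\qquad n:=\textstyle\sum_{j=0}^Kn_j.$$
Then $n':=n-n_0\le n_0/K$. Partition the indices into *levels* $I_0,\dots,I_K$ with $|I_j|=n_j$. The indices in $I_0$ are *anchors* and the others are *ordinary*.

Give $i$ the weight $\omega_i:=1/n_0$ if $i\in I_0$, and $\omega_i:=1/(Kn_j)$ if $i\in I_j$ with $j\ge1$. The anchors have total weight one, as do the ordinary indices, and every $\omega_i\ge1/n_0$.

Choose $\sigma\in\{\pm1\}^n$ and $\tau\in\{0,\pm1\}^n$ as follows. On $I_0$, $\tau$ vanishes and $\sigma$ takes both signs equally often. On every other level, $(\sigma_i,\tau_i)$ takes the four values $(\pm1,\pm1)$ equally often.

Let $E_\sigma$ and $E_\tau$ be the spaces of vectors $\sigma\circ v$ and $\tau\circ v$ with $v$ level-constant. They are orthogonal to each other and to all level-constant vectors. Put $E:=E_\sigma\oplus E_\tau$, $b:=\tau\circ\omega$ and $c:=\sigma\circ\omega$. From now on we assume that
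$$C=-bb^{\mathbb T}-\varepsilon cc^{\mathbb T}+R,\qquad RE=\{0\},\qquad R\succeq-\frac{\varepsilon}{2n_0}I.\tag{4}$$
The simplest case is $R=0$. Graphs satisfying (4) are constructed in Section 5.

Let $\mathcal N\subset\mathcal S$ consist of the matrices with columns
$$V_i=\sigma_iz\quad(i\in I_0),\qquad V_i=\sigma_i\langle z,v_j\rangle z+\tau_i\big(v_j-\langle z,v_j\rangle z\big)\quad(i\in I_j,\ j\ge1),$$
where $z,v_1,\dots,v_K$ are unit vectors. These vectors occur among the columns, so $\mathcal N$ is a compact embedded submanifold. It is invariant under left multiplication by orthogonal matrices. We call $V\in\mathcal N$ *standard* if $z=e_1$. Its first row $x$ then lies in $E_\sigma$ and its other rows lie in $E_\tau$.

Let $\mathcal M:=\{V^{\mathbb T}V\mid V\in\mathcal N\}$. Each $X\in\mathcal M$ has the form $xx^{\mathbb T}+Y$ with $Y\succeq0$, ${\rm range}(Y)\subset E_\tau$ and $\|x\|^2\ge n_0>n'\ge{\rm tr}Y$. Thus $x$ is the leading eigenvector of $X$, and all points of $\Omega$ near $\mathcal M$ lie in $\Sigma_+$. Define the compact sets
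$$\mathcal A:=\{X\in\mathcal M\mid\sigma\circ x\ge0\},\qquad\mathcal B:=\{xx^{\mathbb T}+yy^{\mathbb T}\in\mathcal A\mid y\in E_\tau,\ \tau\circ y\ge0\}.$$

For a standard $V$, let $\mathcal T$ be the tangent space of $\mathcal S$ at $V$, and write $\dot M(U):=UV^{\mathbb T}+VU^{\mathbb T}$. We use the following subspaces of $\mathcal T$.

- $\mathcal T_1$: the first row is in $E_\sigma$ and the other rows are in $E_\tau$.
- $\mathcal T_2$: the first row is in $E_\tau$ and the other rows are in $E_\sigma$.
- $\mathcal T_3$: all rows are in $E^\perp$.
- $\mathcal Z:=\{(e_1v^{\mathbb T}-ve_1^{\mathbb T})V\mid v\perp e_1\}$ and $\mathcal T_2^0:=\{U\in\mathcal T_2\mid\dot M(U)=0\}$.

**Lemma 2.** *Let $V\in\mathcal N$ be standard.*

*(i) $\mathcal T$ is the orthogonal sum of $\mathcal T_1,\mathcal T_2,\mathcal T_3$, and $\mathcal T_2$ is the direct sum of $\mathcal Z$ and $\mathcal T_2^0$. The tangent space of $\mathcal N$ at $V$ is $\mathcal T_1\oplus\mathcal Z$.*

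*(ii) If a symmetric matrix $B$ preserves $E_\sigma$ and $E_\tau$, then the projection of $VB$ onto $\mathcal T$ lies in $\mathcal T_1$. This applies to $B=\rho H(X)-C$ for every $X\in\mathcal M$.*

*Proof.* **(i)** Let $U\in\mathcal T$, and project its rows according to the pattern of $\mathcal T_1$. Averaging the equations $\langle V_i,U_i\rangle=0$ over each level shows that the result is tangent. Averaging them against $\sigma_i\tau_i$ shows the same for the pattern of $\mathcal T_2$. The remainder lies in $\mathcal T_3$.

For $U\in\mathcal T_2$, the matrix $\dot M(U)$ is determined by its first column, which is orthogonal to $e_1$. On $\mathcal Z\subset\mathcal T_2$ this column equals $(VV^{\mathbb T}-\|x\|^2I)v$, and this defines a bijection of $e_1^\perp$. The direct sum follows. Finally, varying the $v_j$ gives $\mathcal T_1$, and rotating $z$ gives $\mathcal Z$.

**(ii)** The matrix $VB$ has the same row pattern as $V$. So $\langle V_i,(VB)_i\rangle$ is level-constant, and the projection keeps this pattern. The last claim follows from (4) and Lemma 1. ∎

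**Lemma 3.** *Let $B=B_\sigma+B_\tau-R$, where $B_\sigma,B_\tau$ are symmetric with ranges in $E_\sigma,E_\tau$. Suppose that $\sigma_i\sigma_k(B_\sigma)_{ik}>\frac\varepsilon2\omega_i\omega_k$ for all $i,k$, and that $\tau_i\tau_k(B_\tau)_{ik}>0$ for all ordinary $i,k$. Then $\langle B,\cdot\rangle$ has a unique maximizer on $\Omega$. It lies in $\mathcal B$ and satisfies $\sigma\circ x>0$.*

*Proof.* Parametrize $\mathcal B$ by $x_i=\sigma_i\cos\varphi_j$ and $y_i=\tau_i\sin\varphi_j$ on $I_j$, where $\varphi_j\in[0,\pi/2]$ and $\varphi_0=0$. Let $X$ maximize $x^{\mathbb T}B_\sigma x+y^{\mathbb T}B_\tau y$ on $\mathcal B$.

The derivative in $\varphi_j$ is negative at $\varphi_j=\pi/2$, so $\sigma\circ x>0$. Define the level-constant diagonal matrix $\Lambda$ by $\Lambda x=B_\sigma x$. The anchors alone give $\Lambda_{ii}>\varepsilon\omega_i/2$, so $\Lambda-B$ is positive definite on $E^\perp$.

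By the Perron–Frobenius theorem, the least eigenvalue of $\Lambda-B$ on $E_\sigma$ is simple, with an eigenvector of sign pattern $\sigma$. The same holds on $E_\tau$, with an eigenvector $y^\circ$ of sign pattern $\tau$. On $E_\sigma$ this eigenvector must be $x$, and the eigenvalue is zero.

If $y\ne0$, the derivative in $\varphi_j$ is positive at $\varphi_j=0$. So $\varphi_1,\dots,\varphi_K$ are interior, and stationarity gives $\Lambda y=B_\tau y$. If $y=0$, second-order optimality gives $(y^\circ)^{\mathbb T}(\Lambda-B_\tau)y^\circ\ge0$. In both cases $\Lambda-B\succeq0$ and $(\Lambda-B)X=0$. Hence $X$ is optimal on $\Omega$, and every maximizer has the form
$$\kappa_1xx^{\mathbb T}+\kappa_2\big(x(y^\circ)^{\mathbb T}+y^\circ x^{\mathbb T}\big)+\kappa_3y^\circ(y^\circ)^{\mathbb T}.$$
Its diagonal on $I_0$ forces $\kappa_1=1$. Since $x_iy_i^\circ$ takes both signs on $I_1$, the diagonal there forces $\kappa_2=0$ and determines $\kappa_3$. ∎

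Taking $B=-C$ shows that the SDP relaxation of (1) has a unique solution $X^*$, and that $X^*\in\mathcal B$.

## 3 Stationary points of the penalized models

The next proposition is the key to our results. It shows that every stationary point in $\mathcal A$ is strictly stable against symmetry breaking, whatever the admissible penalty and the value of $\rho$.

**Proposition 1.** *Let $P$ be admissible and $\rho\ge0$. Let a standard $V$ with $V^{\mathbb T}V\in\mathcal A$ be a stationary point of $\widetilde F_\rho$ on $\mathcal S$, and let $Q$ be the Riemannian Hessian there.*

*(i) $V^{\mathbb T}V\in\mathcal B$ and $\sigma\circ x>0$.*

*(ii) The spaces $\mathcal T_1$ and $\mathcal T_2\oplus\mathcal T_3$ are $Q$-orthogonal. On the latter, $Q$ is positive semidefinite with null space $\mathcal Z$. In particular, $Q$ is positive definite on the normal space of $\mathcal N$ in $\mathcal S$.*

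*Proof.* **(i)** After a rotation fixing $e_1$, the matrix $M:=VV^{\mathbb T}$ is diagonal. We have $P(V^{\mathbb T}V)=P(M)$, and Lemma 1 gives $H(M)={\rm Diag}(g_1,\dots,g_n)$ with $g_\ell\le g_1$. Stationarity means that $VC-\rho H(M)V+V\Lambda=0$ for a diagonal $\Lambda$.

Let $x=x^1,x^2,\dots,x^n$ be the rows of $V$, and put
$$\mu_i:=\Lambda_{ii}-\rho g_1,\qquad r_\ell:=\rho(g_1-g_\ell)\ge0,\qquad a:=\sigma\circ x,\qquad p:=c^{\mathbb T}x\in[1,2].$$
By (4), the stationarity equations read
$$\mu_ia_i=\varepsilon p\,\omega_i,\qquad(\mu_i+r_\ell)x_i^\ell=(b^{\mathbb T}x^\ell)\,b_i\quad(\ell\ge2).\tag{5}$$
Thus $a>0$, the vector $\mu$ is level-constant, and $\mu_i\ge\varepsilon\omega_i$.

Every nonzero row $x^\ell$ with $\ell\ge2$ has sign pattern $\pm\tau$. The rows are orthogonal, so there is at most one such row. We may therefore assume that $x^\ell=0$ for $\ell\ge3$ and that $y:=x^2$ satisfies $h:=\tau\circ y\ge0$. This proves (i).

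With $r:=r_2$ and $q:=b^{\mathbb T}y\in[0,1]$, every ordinary index satisfies
$$(\mu_i+r)h_i=q\,\omega_i,\qquad\frac{\mu_i+r}{\mu_i}\cdot\frac{h_i}{a_i}=\frac q{\varepsilon p}\le\frac q\varepsilon.\tag{6}$$

**(ii)** For $U\in\mathcal T$ with rows $\xi^1,\dots,\xi^n$, we have
$$Q(U)=Q_0(U)+\frac\rho2\nabla^2P(M)[\dot M(U),\dot M(U)],\qquad Q_0(U):=\sum_{\ell=1}^n(\xi^\ell)^{\mathbb T}\big(C+{\rm Diag}(\mu)+r_\ell I\big)\xi^\ell.$$
By rotation invariance, $\mathcal Z$ lies in the kernel of $Q$. The spaces $\mathcal T_1,\mathcal T_2,\mathcal T_3$ are $Q_0$-orthogonal, and $\dot M$ vanishes on $\mathcal T_2^0$ and on $\mathcal T_3$. By Lemma 2, it suffices to show that $Q_0$ is positive definite on these two spaces.

On $\mathcal T_3$ this follows from $\mu_i\ge\varepsilon/n_0$ and (4).

Now let $U\in\mathcal T_2^0$. Tangency gives $\xi^1=y\circ\theta$ and $\xi^2=-x\circ\theta$ for a level-constant $\theta$. The condition $\dot M(U)=0$ gives
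$$x^{\mathbb T}\xi^\ell=0\quad(\ell\ge3),\qquad\textstyle\sum_i(a_i^2-h_i^2)\theta_i=0.\tag{7}$$
For $\ell\ge3$, (5) and the Cauchy–Schwarz inequality yield
$$\varepsilon(c^{\mathbb T}\xi^\ell)^2=\frac{(\sum_i\mu_ix_i\xi_i^\ell)^2}{\sum_i\mu_ix_i^2}\le\sum_i\mu_i(\xi^\ell_i)^2.$$
By (7), the inequality is strict unless $\xi^\ell=0$. So each nonzero row with $\ell\ge3$ contributes positively to $Q_0$.

To treat the first two rows, put
$$\alpha_i:=\mu_ia_i^2=\varepsilon p\,\omega_ia_i,\qquad\beta_i:=(\mu_i+r)h_i^2=q\,\omega_ih_i,\qquad\gamma_i:=r(a_i^2-h_i^2).$$
Then $\sum_i\alpha_i=\varepsilon p^2$, $\sum_i\beta_i=q^2$ and $\alpha_i+\beta_i+\gamma_i=\mu_i+ra_i^2>0$. Let $\theta'$ and $\theta''$ be the means of $\theta$ with weights $\alpha$ and $\beta$, where $\theta'':=0$ if $q=0$. The first two rows contribute
$$\begin{aligned}q_{12}&:=\sum_i(\mu_i+ra_i^2)\theta_i^2-\varepsilon\Big(\sum_i\omega_ia_i\theta_i\Big)^2-\Big(\sum_i\omega_ih_i\theta_i\Big)^2\\&\phantom{:}=\sum_i\big[\alpha_i(\theta_i-\theta')^2+\beta_i(\theta_i-\theta'')^2+\gamma_i\theta_i^2\big].\end{aligned}\tag{8}$$
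We must show that $q_{12}>0$ when $\theta\ne0$. Since $\|x\|>\|y\|$, (7) shows that $\theta$ is not constant. So the claim is clear if all $\gamma_i\ge0$. It is also clear if $\theta'=\theta''=0$.

Assume therefore that $\Gamma:=\{i\mid\gamma_i<0\}$ is nonempty and that $(\theta',\theta'')\ne0$. Then $r>0$ and $q>0$. Minimizing each summand of (8) over $\theta_i$ gives
$$q_{12}\ge\sum_i\left[\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}(\theta'-\theta'')^2+\frac{(\alpha_i+\beta_i)\gamma_i}{\alpha_i+\beta_i+\gamma_i}\Big(\frac{\alpha_i\theta'+\beta_i\theta''}{\alpha_i+\beta_i}\Big)^2\right].\tag{9}$$
We estimate three parts of this sum and discard the rest, which is nonnegative.

*The first terms.* We have $\alpha_i+\beta_i\le\mu_i+r$, and (6) gives $a_i\ge\varepsilon h_i/q$. Jensen's inequality on the ordinary indices then yields
$$\sum_i\frac{\alpha_i\beta_i}{\alpha_i+\beta_i}\ge\sum_i\alpha_ih_i^2\ge\frac{\varepsilon^2}q\sum_i\omega_ih_i^3\ge\varepsilon^2q^2.$$

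*The anchors.* Here $\alpha_i\ge\varepsilon/n_0$, $\beta_i=0$ and $\gamma_i=r$. Their second terms total at least $\frac12\min\{\varepsilon,rn_0\}(\theta')^2$.

*The indices in $\Gamma$.* These are ordinary and satisfy $h_i>a_i$, so $h_i>1/\sqrt2$. By (6),
$$\frac r{\omega_i}<\sqrt2\,q,\qquad\frac{\alpha_i+\beta_i}{\alpha_i+\beta_i+\gamma_i}\le\frac{\mu_i+r}{\mu_i}\le\frac q\varepsilon.$$
Their second terms therefore total at least $-\nu\,[(\theta')^2+(\theta'-\theta'')^2]$, where $\nu:=2qr|\Gamma|/\varepsilon$.

Every level that meets $\Gamma$ satisfies $rn_j<\sqrt2\,q/K$. Since the $n_j$ double from level to level, $r|\Gamma|\le3q/K$. We also have $|\Gamma|\le n_0/K$. Hence
$$\nu\le\frac{6q^2}{\varepsilon K}=\frac34\varepsilon^2q^2<\min\Big\{\varepsilon^2q^2,\frac\varepsilon2\Big\},\qquad\nu\le\frac{2rn_0}{\varepsilon K}<\frac{rn_0}2.$$
Inserting the three estimates into (9) gives $q_{12}>0$. ∎

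For the DC penalty, Proposition 1 lets us trace the local minimizers that continue the SDP solution.

**Theorem 1.** *Let $C$ satisfy (4) and let $P(X)=n-\lambda_1(X)$. There is a continuous curve $X(\cdot):[0,\infty)\to\Omega$ with the following properties.*

*(i) $X(0)=X^*$, and $X(\rho)=\sigma\sigma^{\mathbb T}$ for $\rho\ge1$.*

*(ii) For every $\rho\ge0$, $X(\rho)$ is a strict local minimizer of (2).*

*(iii) There is $\eta>0$ such that, for all $\rho\in[0,2]$, every $X\in\Omega$ with $0<\|X-X(\rho)\|_F\le\eta$ satisfies $F_\rho(X)>F_\rho(X(\rho))$ and is not a local minimizer of (2).*

*Proof.* **(i)** We minimize $F_\rho$ on $\mathcal M$. With $a_j:=\langle z,v_j\rangle$ and $w_j:=v_j-a_jz$, it equals
$$-\Big\|\frac1K\sum_{j=1}^Kw_j\Big\|^2-\varepsilon\Big(1+\frac1K\sum_{j=1}^Ka_j\Big)^2+\rho\sum_{j=1}^Kn_j\|w_j\|^2.$$
At a minimizer, all $a_j\ge0$ and the nonzero $w_j$ have a common direction. So every minimizer lies in $\mathcal B$. In the coordinates $\chi_j:=\|w_j\|^2\in[0,1]$ of $\mathcal B$, the objective is
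$$-\Big(\frac1K\sum_j\sqrt{\chi_j}\Big)^2-\varepsilon\Big(1+\frac1K\sum_j\sqrt{1-\chi_j}\Big)^2+\rho\sum_jn_j\chi_j.\tag{10}$$
Expanding the squares shows that (10) is strictly convex, because geometric means are concave and $\sqrt{1-\chi_j}$ is strictly concave.

Thus the minimizer $X(\rho)$ on $\mathcal M$ is unique, and it is continuous in $\rho$ by compactness. Lemma 3 gives $X(0)=X^*$. For $\rho\ge1$, the last term of (10) dominates the first, so the minimizer is $\chi=0$, that is, $\sigma\sigma^{\mathbb T}$.

**(ii)–(iii)** By Lemma 2(ii), the gradient of $\widetilde F_\rho$ is tangent to $\mathcal N$ at every point of $\mathcal N$. So the factors of $X(\rho)$ are stationary on $\mathcal S$, and Proposition 1 applies to them.

Fix $\hat\rho\in[0,2]$ and a factor $\widehat V$ of $X(\hat\rho)$, and let $(V,\rho)$ be close to $(\widehat V,\hat\rho)$. In a tubular neighborhood of $\mathcal N$, write $V=\exp_{V^\circ}(u)$ with $V^\circ\in\mathcal N$ and $u$ normal to $\mathcal N$.

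Suppose that $u\ne0$. The function $\kappa\mapsto\widetilde F_\rho(\exp_{V^\circ}(\kappa u))$ has zero derivative at $0$. By Proposition 1(ii) and continuity, its second derivative is positive on $[0,1]$, so it is strictly increasing there. Hence $V^{\mathbb T}V$ is not a local minimizer, and its value exceeds $F_\rho(X(\rho))$.

Suppose that $u=0$ and $V^{\mathbb T}V\ne X(\rho)$. The value is again larger, by uniqueness on $\mathcal M$. Moreover $V^{\mathbb T}V\in\mathcal A$, since $\sigma\circ x>0$ at $X(\hat\rho)$. If this point were a local minimizer, it would lie in $\mathcal B$ by Proposition 1(i), contradicting the strict convexity of (10).

Compactness of $[0,2]$ now gives (iii), and (ii) for $\rho\le2$. For $\rho>2$, (ii) follows from $F_\rho\ge F_2$, with equality at $\sigma\sigma^{\mathbb T}$. ∎

**Corollary 1.** *In the setting of Theorem 1, there is $\delta>0$ with the following property. Let $\rho_0=0$, $0\le\rho_l-\rho_{l-1}\le\delta$ and $X^0=X^*$. Suppose that each $X^l$ is a local minimizer of $F_{\rho_l}$ on $\Omega$, joined to $X^{l-1}$ by a continuous curve in $\{X\in\Omega\mid F_{\rho_l}(X)\le F_{\rho_l}(X^{l-1})\}$. Then $X^l=X(\rho_l)$ for all $l$. In particular, $X^l=\sigma\sigma^{\mathbb T}$ once $\rho_l\ge1$.*

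*Proof.* By Theorem 1(iii) and compactness, there is $\kappa>0$ such that $F_\rho(X)\ge F_\rho(X(\rho))+\kappa$ whenever $\rho\le2$, $X\in\Omega$ and $\|X-X(\rho)\|_F=\eta$.

Take $\delta\le1$ small and let $\rho_l\le2$. Then $X(\rho_{l-1})$ is at distance less than $\eta$ from $X(\rho_l)$, and its value exceeds $F_{\rho_l}(X(\rho_l))$ by less than $\kappa$. By induction the curve starts at $X(\rho_{l-1})$, so it cannot leave the ball of radius $\eta$. The only local minimizer in that ball is $X(\rho_l)$. For $\rho_l>2$, the curve starts at the strict local minimizer $\sigma\sigma^{\mathbb T}$ and is constant. ∎

## 4 Relaxation approaches based on models (2) and (3)

We now allow any admissible penalty and large changes of $\rho$. Linearizing the concave penalty leads to the following two MM methods.

> **Algorithm 1** (penalty approach with MM steps)
>
> Choose $X^0\in\Omega$, a constant $L>\|C\|$, and one of the steps (F) and (S).
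>
> For $k=0,1,2,\dots$, choose $\rho_k\ge0$, set $B_k:=\rho_kH(X^k)-C$, and compute $X^{k+1}$ by the chosen step.
>
> **(F)** Take a factor $V^k$ of $X^k$. Normalize the columns of $V^k(LI+B_k)$ to obtain $V^{k+1}$, and set $X^{k+1}:=(V^{k+1})^{\mathbb T}V^{k+1}$.
>
> **(S)** Take $X^{k+1}\in\arg\max_{X\in\Omega}\langle B_k,X\rangle$.

The result of (F) depends only on $X^k$, so all widths $m$ are treated at once. For the DC penalty, (F) is the step of [17, Algorithm A] with $\beta_k\equiv0$ and $L_k\equiv2L$, and (S) is the step of the method dcSDPT3 in [17]. For the log-det penalty, (S) is the reweighting step of [4] with the cost added. Inner loops correspond to keeping $\rho_k$ constant.

A *$\delta$-step* may add a symmetric matrix of norm at most $\delta$ to $B_k$, and may then move the result by at most $\delta$ within $\Omega$. A *$\delta$-run* is a sequence of $\delta$-steps with $\|X^0-X^*\|_F\le\delta$.

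Put $\mathcal K:=\mathcal A$ for (F) and $\mathcal K:=\mathcal B$ for (S). Let $d(X)$ be the Riemannian distance from any factor of $X$ to $\mathcal N$, so that $d(X)=0$ exactly on $\mathcal M$. For an exact step $X\to X^+$ with parameter $\rho$, put $\Delta:=\langle\rho H(X)-C,\,X^+-X\rangle$. The following proposition is proved in Appendix A.

**Proposition 2.** *Fix an admissible $P$, $L>\|C\|$ and $\bar\rho>0$. There are $\eta_0>0$ and an integer $\ell\ge1$ such that the following hold for steps with parameters in $[0,\bar\rho]$ that start within distance $\eta_0$ of $\mathcal K$.*

*(i) Exact steps are well defined and satisfy $\Delta\ge0$ and $F_\rho(X^+)\le F_\rho(X)-\Delta$. Any limit of $\delta$-steps with $\delta\to0$ is an exact step.*

*(ii) If $X\in\mathcal M$, then the exact step is unique, $X^+\in\mathcal K$ and $\sigma\circ x^+>0$.*

*(iii) If $X^0\to\dots\to X^\ell$ are exact steps with $\Delta_0\le\eta_0$ and $|\rho_k-\rho_0|\le\eta_0$ for all $k<\ell$, then $d(X^\ell)\le\frac12d(X^0)$.*

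**Theorem 2.** *Let $C$ satisfy (4), let $P$ be admissible, and fix $L>\|C\|$ and $\bar\rho>0$. There is $\delta>0$ with the following property. Consider any $\delta$-run of Algorithm 1, with step (F) or (S), such that*
$$\rho_k\in[0,\bar\rho],\qquad\textstyle\sum_k|\rho_{k+1}-\rho_k|\le\bar\rho.\tag{11}$$
*Then every $X^k$ has a simple largest eigenvalue, whose eigenvector has the sign pattern $\pm\sigma$.*

Condition (11) holds for every nondecreasing schedule bounded by $\bar\rho$, including adaptively chosen ones.

*Proof.* We first claim that for each $\eta\in(0,\eta_0]$, all $\delta$-runs with small enough $\delta$ stay within distance $\eta$ of $\mathcal K$.

Otherwise there are runs with $\delta\to0$ that leave this neighborhood. Shift the indices of each run so that its first exit is the step from $k=0$ to $k=1$. By a diagonal argument and Proposition 2(i), a subsequence converges to a sequence $(X^k)_{k\le1}$ of exact steps. This sequence satisfies (11) and
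$${\rm dist}(X^k,\mathcal K)\le\eta\quad(k\le0),\qquad{\rm dist}(X^1,\mathcal K)\ge\eta.\tag{12}$$
Either it has a first term, which is $X^*\in\mathcal K$, or it is defined for all $k\le1$.

In the second case, Proposition 2(i) gives, for $k<0$,
$$\Delta_k\le F_{\rho_k}(X^k)-F_{\rho_{k+1}}(X^{k+1})+|\rho_{k+1}-\rho_k|\max_{\Sigma_+}|P|.$$
So $\sum_{k<0}\Delta_k<\infty$. As $k\to-\infty$, both $\Delta_k$ and $\rho_{k+1}-\rho_k$ therefore tend to zero. For sufficiently negative $k$, Proposition 2(iii) gives $d(X^k)\le2^{-j}d(X^{k-j\ell})$ for every $j\ge1$. Since $d$ is bounded, $X^k\in\mathcal M$.

In both cases some $X^k$ with $k\le0$ lies in $\mathcal M$. By Proposition 2(ii), all later terms lie in $\mathcal K$. This contradicts (12) and proves the claim.

Now take any iterates of $\delta$-runs with $\delta\to0$. By the claim and Proposition 2(i), each of their cluster points is either $X^*$ or the result of an exact step from $\mathcal K$. By Lemma 3 and Proposition 2(ii), such a point has a simple largest eigenvalue and $\sigma\circ x>0$. These properties are open, so they hold for all iterates once $\delta$ is small. ∎

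**Remark 1.** **(a)** The failure is not a failure to terminate. Consider an exact run from $X^*$ satisfying (11), with the DC penalty and $\lim\rho_k\ge1$. Then $\Delta_k\to0$, so every cluster point is a stationary point in $\mathcal A$ (see Appendix A). At such a point $r\ge1$, and (6) gives $q\le q\|b\|^2$, which forces $q=0$. Hence $X^k\to\sigma\sigma^{\mathbb T}$, and the stopping test of [17] is met.

**(b)** A small change of $C$ is an allowed error, and it moves the SDP solutions only slightly because $X^*$ is unique. So the conclusion holds on an open set of cost matrices, most of which have no symmetry. An inner loop that is run to its limit is also covered, since the limit is within $\delta$ of an iterate.

**(c)** The proof is unchanged if $LI$ is replaced by any positive level-constant diagonal matrix $D\succ C$. This covers the Laplacian form of the max-cut cost used in [17].

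**(d)** For $R=0$, $m\ge3$ and the DC penalty, every local minimizer of (3) has its Gram matrix within $\delta$ of $X^*$ once $\rho$ is small. Indeed, by concavity of $P$, any limit $V$ of such minimizers as $\rho\to0$ is second-order stationary for $\rho=0$. Then $V\Lambda=-VC$ with $\Lambda_{ii}\ge-C_{ii}>0$, so ${\rm rank}\,V\le2<m$. Rank-deficient second-order stationary points solve the SDP [9]. Thus random starts do not help if the first subproblem has a small enough penalty and is solved to local optimality.

## 5 Objective values of the outputs

It remains to realize (4) within the two problem classes and to evaluate $\sigma$. Multiplying $C$, $L$ and the $\rho_k$ by one positive constant leaves the iterates unchanged, so the normalization of $C$ is immaterial.

**Theorem 3.** *For every $\varepsilon\in\{2^{-2},2^{-3},\dots\}$ there are two instances satisfying (4), each with $\log n=O(\varepsilon^{-3})$:*

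*(i) a convex instance with ${\rm rank}\,C=2$, on which $\sigma$ has at most $4\varepsilon$ times the optimal value;*

*(ii) a max-cut instance on a simple unweighted graph, on which $\sigma$ has at most $\frac12+4\varepsilon$ times the optimal value.*

*Consequently, the methods of Corollary 1 and Theorem 2 have no positive constant approximation ratio for convex instances, and no constant ratio above $\frac12$ for unweighted max-cut.*

*Proof.* Let $s^*$ agree with $\sigma$ on the anchors and with $\tau$ elsewhere. Then
$$b^{\mathbb T}\sigma=0,\qquad c^{\mathbb T}\sigma=2,\qquad b^{\mathbb T}s^*=c^{\mathbb T}s^*=1.$$

**(i)** Take $t=1$ and $R=0$. The values of $\sigma$ and $s^*$ are $4\varepsilon$ and $1+\varepsilon$, and $\log n=O(K)$.

**(ii)** First take $R=|b||b|^{\mathbb T}+\varepsilon|c||c|^{\mathbb T}$, which satisfies (4). The resulting matrix $C^{\rm w}$ has entries
$$C^{\rm w}_{ik}=\omega_i\omega_k\big(|\tau_i\tau_k|-\tau_i\tau_k+\varepsilon(1-\sigma_i\sigma_k)\big)\in[0,1]$$
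and zero diagonal, so it defines a weighted graph. The cut of $s$ has weight $\frac14(e^{\mathbb T}C^{\rm w}e-s^{\mathbb T}C^{\rm w}s)$, and $e^{\mathbb T}C^{\rm w}e=1+4\varepsilon$. The ratio of the cuts of $\sigma$ and $s^*$ is therefore
$$\frac{1+8\varepsilon}{2+5\varepsilon}\le\frac12+4\varepsilon.$$

To remove the weights, let $\widehat C,\hat n,\hat n_0$ denote $C^{\rm w},n,n_0$ for $t=1$. Now let $t$ be a power of two in $[\hat n^7,2\hat n^7]$. The entries of $\widehat C$ are integer multiples of $\varepsilon/\hat n_0^2$, which is a power of $\frac12$ not smaller than $\hat n^{-3}$. So every $t\wid<br>ehat C_{ik}$ is an integer.

For $i<k$, choose a set $G_{ik}\subset\mathbb Z_t$ of size $t\widehat C_{ik}$ whose nontrivial character sums all have modulus at most $3\sqrt{t\log t}$. A uniformly random set of this size has this property with positive probability. Indeed, by Hoeffding's inequality for sampling without replacement [7], each of the $2(t-1)$ real and imaginary parts exceeds $2\sqrt{t\log t}$ in modulus with probability at most $2t^{-2}$.

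On the vertex set $\{1,\dots,\hat n\}\times\mathbb Z_t$, join $(i,u)$ and $(k,v)$, where $i<k$, whenever $v-u\in G_{ik}$. Let $C$ be $t^{-2}$ times the adjacency matrix, and let the vertex $(i,u)$ inherit the level and signs of $i$. For this $t$ we have $C^{\rm w}=t^{-2}\widehat C\otimes ee^{\mathbb T}$.

The matrices $C$ and $C^{\rm w}$ agree on vectors that are constant on each fiber $\{i\}\times\mathbb Z_t$. These include $e$, $s^*$ and all of $E$, so the ratio of the two cuts is unchanged. Diagonalizing the circulant blocks and using $\hat n>2^K$ gives
$$\|C-C^{\rm w}\|\le\frac{3\hat n\sqrt{t\log t}}{t^2}\le\frac{\varepsilon}{2t\hat n_0}=\frac\varepsilon{2n_0}.$$
Thus $C$ satisfies (4), and $\log n=\log(t\hat n)=O(K)$. ∎

**Remark 2.** Local search by single flips does not repair the output. We have $C\sigma=-2\varepsilon c$, so flipping the $i$th entry of $\sigma$ raises the objective of (1) by $8\varepsilon\omega_i+4C_{ii}$. This is positive in both instances, because $C_{ii}\ge-2\omega_i^2$ and $\omega_i<\varepsilon$.

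## 6 Conclusions

On the instances constructed here, a spectral rank penalty followed locally from the SDP solution loses almost all of the advantage that hyperplane rounding secures. One family of instances does this for all admissible penalties and both MM methods, and the failure is stable under perturbations.

The result has limits. The instances are very large, so they do not conflict with the good benchmark performance reported in [17]. The tolerance $\delta$ depends on the instance, $P$, $L$ and $\bar\rho$, and we have not estimated it. Theorem 2 does not cover extrapolated steps. Finally, the construction exploits the fact that a spectral penalty weighs all variables equally, and it makes no claim about penalties weighted by the data.

## Appendix A: The proof of Proposition 2

**(i)–(ii)** The descent inequality follows from the concavity of $P$.

Consider (F), and put $A:=LI+\rho H(X)-C\succeq(L-\|C\|)I$. Let $V$ be a standard factor of $X\in\mathcal M$. The first row of $VA$ is
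$$(L+\rho g_1)x+\varepsilon(c^{\mathbb T}x)c,$$
where $H(X)x=g_1x$ and $g_1\ge0$. The other rows lie in $E_\tau$. For $X\in\mathcal A$, the first row has the strict sign pattern $\sigma$. By compactness, this persists for $X\in\mathcal M$ near $\mathcal A$, uniformly in $\rho\le\bar\rho$. The column norms are level-constant, so (ii) follows. It also follows that (F) is well defined and continuous near $\mathcal A$.

Normalization maximizes $\langle VA,\cdot\rangle$ on $\mathcal S$, and therefore
$$\Delta=2\langle VA,V^+-V\rangle+\langle(V^+-V)A,V^+-V\rangle\ge(L-\|C\|)\|V^+-V\|_F^2.\tag{13}$$

Consider (S). Here $\Delta\ge0$ by optimality, and limits of maximizers are maximizers. For $X\in\mathcal M$, Lemma 1 gives
$$\rho H(X)-C=\rho g(0)I+B_\sigma+B_\tau-R,$$
where $B_\sigma,B_\tau$ have ranges in $E_\sigma,E_\tau$ and are continuous in $(X,\rho)$. For $X\in\mathcal B$, they equal $\varepsilon cc^{\mathbb T}$ and $bb^{\mathbb T}$ plus nonnegative multiples of $xx^{\mathbb T}$ and $yy^{\mathbb T}$, respectively. So the strict inequalities of Lemma 3 hold on $\mathcal B$, and hence on a neighborhood of $\mathcal B$ in $\mathcal M$, uniformly in $\rho\le\bar\rho$. This proves (ii).

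**(iii)** Call $(\bar V,\rho)$ a *fixed pair* if $\bar X:=\bar V^{\mathbb T}\bar V\in\mathcal K$, $\rho\le\bar\rho$, and the exact step from $\bar X$ has $\Delta=0$. Fixed pairs form a compact set. At a fixed pair we have $V^+=\bar V$ for (F), by (13), and $X^+=\bar X$ for (S), by uniqueness. In both cases $\bar V$ is stationary for $\widetilde F_\rho$, with some diagonal multiplier $\Lambda$.

Computing the Hessian through $V^{\mathbb T}V$ and using Lemma 1, we obtain for every tangent $U$
$$Q(U)\le S(U):=\langle C-\rho H(\bar X)+\Lambda,\ U^{\mathbb T}U\rangle.\tag{14}$$

Near $\mathcal N$, write $V=\exp_{V^\circ}(u)$ as in the proof of Theorem 1, so that $\|u\|_F=d(V^{\mathbb T}V)$. We claim that for exact steps $V\to V^+$, as $V,V^+\to\bar V$ and the parameter tends to $\rho$,
$$u^+=Ju+o(\|u\|_F).\tag{15}$$
Here $J$ is an operator on the normal space at $\bar V$, extended by zero. It depends continuously on the fixed pair, and its spectrum lies in $[0,1)$. To prove this, we may take $\bar V$ standard.

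*Step (F).* The step is a $C^1$ map of $V$ and $\rho$, and it sends the points of $\mathcal N$ near $\bar V$ into $\mathcal N$. So (15) holds, with $J$ the map that its derivative induces on $\mathcal T/(\mathcal T_1\oplus\mathcal Z)$.

At $\bar V$, the column norms before normalization are the diagonal entries of $LI+\Lambda$. Differentiating the normalization shows that the derivative is $I-D^{-1}Q$, where $DU:=U(LI+\Lambda)$. The positive definite operator $D$ preserves $\mathcal T_2\oplus\mathcal T_3$, because $\Lambda$ is level-constant. By Proposition 1(ii), so does $Q$. On this space, (14) and $A\succ0$ give $0\preceq Q\preceq D$, and $\ker Q=\mathcal Z$. Thus $I-D^{-1}Q$ is diagonalizable there, its spectrum lies in $[0,1]$, and $\mathcal Z$ is its eigenspace for the eigenvalue $1$. Passing to the quotient proves the claim.

*Step (S).* Let $\Psi(V',V,\rho)$ be the Riemannian gradient at $V'$ of
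$$V'\mapsto\tfrac12\big\langle C-\rho H(V^{\mathbb T}V),\ (V')^{\mathbb T}V'\big\rangle,$$
projected onto the normal space of $\mathcal N$ at $(V')^\circ$. The map $\Psi$ is $C^1$. It vanishes at every exact step. By Lemma 2(ii), it also vanishes whenever $V',V\in\mathcal N$.

Let $S_\perp$ and $Q_\perp$ be the compressions of $S$ and $Q$ to the normal space at $\bar V$. At the fixed pair, the derivatives of $\Psi$ in the normal directions of $V'$ and $V$ are $S_\perp$ and $Q_\perp-S_\perp$. Comparing $\Psi$ at $(V^+,V)$ and at $((V^+)^\circ,V^\circ)$ gives
$$S_\perp u^++(Q_\perp-S_\perp)u=o(\|u^+\|_F+\|u\|_F).$$
By Proposition 1(ii) and (14), $0\prec Q_\perp\preceq S_\perp$. So (15) holds with $J=I-S_\perp^{-1}Q_\perp$.

By compactness of the set of fixed pairs, there is one $\ell$ with $\|J^\ell\|\le\frac14$ at all of them. Suppose that (iii) fails for this $\ell$ along a sequence $\eta_0\to0$. A subsequence of the offending segments converges to a segment of exact steps with constant parameter, which starts in $\mathcal K$ and has $\Delta_0=0$. The limit segment is therefore constant and comes from a fixed pair.

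Choose factors of the offending iterates that converge to $\bar V$; for (F), use the factors generated by the step. Applying (15) $\ell$ times gives $d(X^\ell)\le(\frac14+o(1))\,d(X^0)$, a contradiction. ∎
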